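# The Round Complexity of Equitable Federated Learning with Unlinkable Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning trains one model on a population in which some groups of clients are far rarer than others. Equitable-FL gives every hidden group the same influence by clustering each round's cohort and weighting the clusters equally. It needs no identifier that outlives a round, but its analysis assumes that every cohort contains every cluster. We determine what can be achieved without that assumption. Suppose that each cluster holds at least a $1/\kappa$ fraction of the clients, that cohorts have size $r$, and that clusters cannot be linked across rounds. At a fixed small accuracy, equitable learning is impossible for $r$ below order $\kappa^{1/3}$. From there up to order $\kappa/\log\kappa$, it takes $\exp\big(\Theta(\sqrt{(\kappa/r)\log(r^3/\kappa)})\big)$ rounds. Beyond that point, polynomially many rounds suffice. Our general theorem also gives the dependence on the accuracy and on the number $C$ of clusters. For fixed $C$, the smallest usable cohort size is exactly $C$, and $\Theta((\kappa/r)^{C-1})$ rounds are necessary and sufficient. The upper bounds hold for smooth non-convex losses with arbitrary heterogeneity, and the lower bounds hold for all algorithms.

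## 1 Introduction

In federated learning (FL), a server trains a model by repeatedly averaging the updates of a small random cohort of clients [2, 3]. Under this average, a language, a region or a type of device counts in proportion to its number of clients, so rare groups hardly affect the model. Correcting the imbalance is difficult, because group membership is usually unknown and is often the very information that clients wish to protect.

Upadhyay and Hashemi [1] proposed Equitable-FL for this situation. The server clusters the current cohort using the Gram matrix of the clients' activation vectors, and gives each cluster the same total weight. The clustering is discarded when the round ends. The method therefore never has to recognize a client, or even a group, that it has met before.

The guarantee in [1] assumes that every cluster is represented in every round. This fails for exactly the groups that the method is meant to protect. A cluster that is usually absent needs a large weight when it appears, and a server that cannot recognize it cannot count how often it has been absent. Is equitable learning possible at all in this setting, and how many rounds does it take?

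We answer both questions. The contributions are the following.

- **A threshold for the cohort size.** With at most $C$ clusters, each of mass at least $1/\kappa$, an $\epsilon$-stationary point of the equitable objective can be found if and only if $r$ is at least of order $\min\{C,(\kappa\log^2(1/\epsilon))^{1/3}\}$.
- **The round complexity.** Above the threshold, we determine the logarithm of the optimal number of rounds up to absolute constant factors and an additive $O(\log(C/\epsilon))$. The result holds simultaneously in $r$, $C$, $\kappa$ and $\epsilon$ (Theorem 2).
- **An algorithm that attains it.** Cumulant-FL learns signed aggregation weights that depend on the composition of the whole cohort. Its cost is exponential in roughly $\sqrt{\kappa/r}$. The usual estimators for unseen classes have coefficients exponential in $\kappa/r$.
- **The exact exponent for few clusters.** For fixed $C$, no algorithm improves by more than a constant factor on waiting for cohorts that contain every cluster (Theorem 3).

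## 2 Related Work

**Fairness and Clustering in Federated Learning.** Agnostic FL [5] and GIFAIR-FL [6] take the groups as given. Hashimoto et al. [7] avoid group labels by minimizing an upper bound on the risk of all sufficiently large subpopulations, which is a different objective. Clustered sampling [8] and the recent FedGD [9] discover groups, retain the assignment, and use it to choose later cohorts. Wang and Ji [10] correct for unknown participation rates using each client's history. These last three methods rely on identities that persist. Equitable-FL [1] does not, and it is the closest work to ours. We know of no earlier guarantee or lower bound for its objective when cohorts miss clusters and rounds cannot be linked.

**Unseen Classes and Unlabeled Samples.** Our problem is related to support size estimation [11, 12]. For a single labeled sample, Wu and Yang [13] obtained the optimal sample size $\Theta(\kappa\log^2(1/\epsilon)/\log\kappa)$ using Chebyshev polynomials and moment matching. We use both ideas, and our score (5) is a variant of their estimator. Many small unlinked samples behave differently from one large sample. Our estimator is nonlinear in the cluster counts, and our lower bound must match the moments of two fixed populations, because the same population is observed in every round. Power sums also govern the learning of sums of independent indicators [14, 15]. The distributions in our lower bound are permutation mixtures, which Han and Niles-Weed [16] compare with their i.i.d. counterparts.

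**Tools from Other Areas.** The calibration step adapts least-squares importance fitting [17]. Removing a few outliers from a Chebyshev approximation comes from the analysis of conjugate gradients [18], where a trace bound also produces a cube root [19]. Our rounding argument comes from the Markov moment problem [20]. We use non-negativity in place of a dissimilarity bound, as in [1, 21].

## 3 Background and Preliminaries

### 3.1 Federated Learning Setup

A population is a probability distribution over clients, and client $i$ has loss $f_i$. The clients are divided into clusters $\gamma_1,\dots,\gamma_{C_0}$ of probabilities $p_1,\dots,p_{C_0}$. The equitable objective of [1] is

$$
f(w)=\frac1{C_0}\sum_{q=1}^{C_0}F_q(w),\qquad F_q(w)=\mathbb E[f_i(w)\mid i\in\gamma_q]. \tag{1}
$$

We assume that $f$ is finite at the initial model $w_0$. Each round draws a cohort of $r$ independent clients. A training round has three steps.

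**Downlink Communication**: The cohort receives $w_k$, and each member sets $w^i_{k,0}=w_k$.

**Local Computation**: Each member takes $E$ FedProx steps [4], with parameter $\mu\ge0$ and unbiased stochastic gradients:

$$
w^i_{k,j+1}=w^i_{k,j}-\eta\big(\widetilde\nabla f_i(w^i_{k,j})+\mu(w^i_{k,j}-w_k)\big),\qquad j=0,\dots,E-1. \tag{2}
$$

**Uplink Communication**: The server receives the models $w^i_{k,E}$ and aggregates them.

Logarithms are natural, and $\lesssim$ hides absolute constants. The power sum of order $j$ of a list $v$ is $\sum_iv_i^j$. A symmetric polynomial of degree at most $n$ in the entries of $v$ is determined by the power sums of orders $1,\dots,n$.

The Chebyshev polynomial $T_n$ has its roots in $(-1,1)$ and is bounded by $1$ in absolute value on $[-1,1]$. It satisfies $T_n(\cosh x)=\cosh nx$, and $x^n\le T_n(x)\le(2x)^n$ for $x\ge1$.

## 4 Equitable Learning with Unlinkable Clusters

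### 4.1 Problem statement and Motivation

If every cluster that is present receives the same fixed weight, the expected weight of $\gamma_q$ is proportional to $1-(1-p_q)^r$. For $p_q\ll1/r$ this is about $rp_q$, so rare clusters are still weighted by size. Missing clusters are common even at small scale. In the CIFAR-100 experiment of [1], four clients are drawn from clusters of sizes 2, 3 and 5, and only 105 of the 210 possible cohorts contain all three.

To isolate this difficulty, we let the clustering within a round be exact.

**Definition 1 (Unlinkable clusters).** In each round, the server learns which members of the cohort share a cluster. Everything else it receives is computed from the members' losses and gradient oracles. It receives no client or cluster identifier. Its memory and computation are unrestricted.

The model reflects how [1] uses activation vectors, namely through their Gram matrix alone. Suppose the cohort rotates its vectors by a fresh Haar-random orthogonal matrix that is hidden from the server. The rotated vectors then reveal the Gram matrix and nothing else. If the clusters have orthonormal activation vectors, this matrix is exactly the partition in Definition 1.

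The server knows bounds $C_0\le C$ and $p_q\ge1/\kappa$, where $2\le C\le\kappa$. For an accuracy $0<\epsilon\le1/2000$, put

$$
\Lambda=\log\frac1\epsilon,\qquad u=\frac{\kappa\Lambda^2}{r},\qquad m=\min\{C,r\},\qquad D=\min\{C,(\kappa\Lambda^2)^{1/3}\}.
$$

The threshold for the cohort size will be $D$, and the exponent in the number of rounds will be

$$
\Phi=\begin{cases}\sqrt{u\log(em^2/u)},&u<m^2,\\[2pt] m\log(eu/m^2),&u\ge m^2.\end{cases} \tag{3}
$$

### 4.2 Framework: Cumulant-FL

**Definition 2 (Equitable rule).** An aggregation rule uses only the cohort's partition and the server's random coins. For each cluster, it selects a set $S_q$ of that cluster's members in the cohort and a real weight $W_q$, with $W_q=0$ if $S_q$ is empty. The update is

$$
w_{k+1}=w_k+\sum_{q:\,S_q\neq\emptyset}\frac{W_q}{|S_q|}\sum_{i\in S_q}(w^i_{k,E}-w_k). \tag{4}
$$

The rule is $(\delta,V)$-equitable if $\sum_q|W_q|\le V$ always, and

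$$
\frac1{C_0}\sum_q(C_0\,\mathbb EW_q-1)^2\le4\delta^2 .
$$

We construct such a rule from a subsample of Poisson size, in which the cluster counts are independent. Set

$$
\delta=\epsilon/40,\qquad \Lambda'=\log(4/\delta),\qquad s=\lfloor r/2\rfloor,\qquad \rho=se^{-1-\nu},\qquad\lambda_0=\rho/\kappa .
$$

Note that $\Lambda\le\Lambda'\le2\Lambda$. The parameters $\nu$, $d$ and $J$ are as follows.

| Case | $\nu$ | $d$ | $J$ |
|---|---|---|---|
| $u<m^2$ | $1$ | $\log(em^2/\max\{u,1\})$ | $\lceil\Lambda'/\sqrt{d\lambda_0}\,\rceil$ |
| $u\ge m^2$ | $(\Phi+\Lambda)/C$ | $0$ | $2C$ |

Let $\beta=J/(4(m+J))$ and $\tau=\beta e^{-d}/2$. A cluster with $N_q$ members in the subsample receives the score

$$
X_q=\tau\big(1-h^{(N_q)}(0)\big),\qquad h(\lambda)=\frac{\cosh\sqrt{d(\lambda_0-\lambda)}}{\cosh\sqrt{d\lambda_0}}, \tag{5}
$$

where $h^{(n)}$ is the $n$-th derivative of the entire function $h$. Its feature vector $\xi_q\in\mathbb R^J$ is

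$$
\xi_{q,\ell}=\text{the coefficient of }t^\ell\text{ in }\ tX_q\prod_{q'\ne q}(1+tX_{q'}),\qquad \ell=1,\dots,J. \tag{6}
$$

Absent clusters have $X_q=0$ and $\xi_q=0$, so the features can be computed from the partition. Finally, with an absolute constant $A_0$ given by Lemma 3, set

$$
B=\Big(\frac{Ce^\Phi}{\epsilon}\Big)^{A_0},\qquad V=B^2,\qquad K_0=\Big\lceil\frac{324B^8}{\delta^4}\Big\rceil,
$$

$$
\eta=\frac{\delta^2}{4E(L+\mu)CV^2},\qquad K_1=\Big\lceil\frac1{26L\eta E\delta^2}\Big\rceil, \tag{7}
$$

where $L$ is the smoothness constant of the losses.

> **Algorithm 1: Cumulant-FL**
>
> 1. For $K_0$ rounds, apply *Features* to two disjoint groups of $s$ cohort members, obtaining $(\xi_q)$ and $(\xi'_q)$.
> 2. Let $\hat b$ be the average of $\sum_q\xi_q$ over these rounds. Let $\hat\Gamma$ be the average of $\sum_q\xi_q{\xi'_q}^{\top}$, projected in Frobenius norm onto the symmetric positive semidefinite matrices.
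> 3. Let $\hat\theta$ minimize $\hat{\mathcal R}(\theta)=\theta^\top\hat\Gamma\theta-2\hat b^\top\theta$ over $\|\theta\|\le B$. Put $\hat C=\max\{1,-\hat{\mathcal R}(\hat\theta)\}$.
> 4. For $k=0,\dots,K_1-1$, apply *Features* to $s$ members of a new cohort, run (2), and aggregate by (4) with $W_q=\langle\hat\theta,\xi_q\rangle/\hat C$.
> 5. Return $\hat w=w_{k^*}$, where $k^*$ is uniform on $\{0,\dots,K_1-1\}$.
>
> **Function** *Features*: Draw $N\sim\mathrm{Poi}(\rho)$. Keep the first $N$ clients if $N\le s$, and keep none otherwise. Let $S_q$ be the kept members of cluster $q$, put $N_q=|S_q|$, and return (6).

**Remark 1.** For independent scores with means $x_q$, the polynomial in (6) has expectation

$$
Z(t)\,\frac{tx_q}{1+tx_q},\qquad Z(t)=\prod_{q'}(1+tx_{q'}).
$$

The factor $Z$ is unknown, but it is the same for all clusters. A single linear combination of the features therefore has mean $x_q^j$ for every $q$, for any given $j\le J$. Estimating $x_q^j$ would ordinarily require following cluster $q$ through $j$ rounds. The algorithm is named for the fact that, for indicator scores, $\log Z$ generates the factorial cumulants of the number of clusters present.

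**Remark 2.** The score (5) magnifies the presence of a rare cluster by a factor of about $d$. Chebyshev approximation then requires $J^2d\approx u$, and the weights have size $\exp(O(J(d+\log(m/J))))$. Balancing the two terms gives the first line of (3). Taking $J=1$ gives an estimator of the type in [13], with weights of size $e^{O(u)}$.

### 4.3 Convergence Analysis

**Assumption 1 (Smoothness).** Every $f_i$ has an $L$-Lipschitz gradient.

**Assumption 2 (Non-negativity).** Every $f_i$ is non-negative.

Together these give $\|\nabla f_i\|^2\le2Lf_i$, which is our only control on heterogeneity.

**Assumption 3 (Bounded Variance).** Conditionally on the client and the past, each stochastic gradient has variance at most $\sigma^2$.

**Assumption 4 (Cluster Masses).** There are at most $C$ clusters, each of probability at least $1/\kappa$.

The first three assumptions are those of [1]. The fourth replaces the requirement that every cohort contain every cluster.

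**Theorem 1 (Smooth non-convex case of Cumulant-FL).** *There is an absolute constant $A$ with the following property. Under Assumptions 1–4, if $r\ge AD$, then Algorithm 1 uses at most $(1+\mu/L)(Ce^\Phi/\epsilon)^A$ rounds, and with probability at least $2/3$,*

$$
\|\nabla f(\hat w)\|^2\le\frac{\epsilon^2}{3}\big(2Lf(w_0)+\sigma^2\big).
$$

To compare with arbitrary algorithms, normalize $L=\sigma=1$, $w_0=0$ and $f(w_0)\le1$. Let $K^*=K^*(r,C,\kappa,\epsilon)$ be the least $K\ge1$ for which some $K$-round algorithm in the model of Definition 1 achieves

$$
\mathbb P(\|\nabla f(\hat w)\|\le\epsilon)\ge2/3
$$

on every normalized population satisfying Assumptions 1–4. If there is no such $K$, put $K^*=\infty$. Our main result is the following.

**Theorem 2 (Round complexity).** *Let $2\le C\le\kappa$ and $0<\epsilon\le1/2000$. If $r\le D/20$, then $K^*=\infty$. If $r\ge AD$, then*

$$
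\frac{\epsilon}{20C}\,e^{\Phi/1100}\ \le\ K^*\ \le\ \Big(\frac{C}{\epsilon}\Big)^{A}e^{A\Phi}.
$$

*The lower bound holds for every $r\ge1$.*

For a fixed number of clusters, both the threshold and the exponent can be found exactly.

**Theorem 3 (Few clusters).** *For every $C\ge2$ there is an $\epsilon_C>0$ such that the following holds for $\epsilon\le\epsilon_C$ and $\kappa\ge2C$. If $r<C$, then $K^*=\infty$. If $C\le r\le\kappa$, then*

$$
K^*=\Theta\big((\kappa/r)^{C-1}\big),
$$

*with constants depending only on $C$ and $\epsilon$.*

The lower bounds use only two quadratic losses in one dimension, and they hold even if every sampled client reveals its entire loss function. Thus local computation, server memory and variance reduction cannot circumvent them. The proofs are in Appendix A.

## 5 Consequences

**Many clusters.** Take $C=\kappa$, so that only the smallest mass is constrained, and fix $\epsilon$. Theorem 2 gives the following regimes, where $c$ is a small constant and $c'$ a large one.

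| Cohort size | Optimal number of rounds |
|---|---|
| $r\le c\kappa^{1/3}$ | infinite |
| $c'\kappa^{1/3}\le r\le c\kappa/\log\kappa$ | $\exp\big(\Theta(\sqrt{(\kappa/r)\log(r^3/\kappa)})\big)$ |
| $r\ge c\kappa/\log\kappa$ | at most polynomial in $\kappa$ |

In particular, polynomially many rounds suffice if and only if $r=\Omega(\kappa/\log\kappa)$. In the worst case, a cohort needs size of order $\kappa\log\kappa$ to contain every cluster. With a polynomial budget, the cohort size implicit in [1] can therefore be reduced by a factor of order $\log^2\kappa$, and no further.

**Lifetime of pseudonyms.** Suppose that cluster pseudonyms stay valid for blocks of $t$ rounds. A block can be treated as one cohort of size $tr$, and on our hard populations it reveals nothing more. The optimal number of blocks thus obeys Theorem 2 with $tr$ in place of $r$. In the setting of the table, polynomially many blocks suffice exactly when $tr=\Omega(\kappa/\log\kappa)$.

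**Few clusters.** The upper bound in Theorem 3 discards every cohort that misses a cluster and applies the weights of [1] to the others. For fixed $C$, waiting until the representation assumption of [1] holds is therefore optimal up to a constant factor.

## 6 Conclusion and Future Work

We have characterized when hidden clusters can be weighted equally without being linked across rounds, and at what cost. Cohorts far too small to contain all clusters still carry enough information, down to a cube-root threshold. Cumulant-FL extracts this information with an exponent of the optimal order.

The results are worst-case statements, and their constants have not been optimized. They assume independent sampling and exact clustering within a round. The sharp constant in the exponent remains open, as does the cost of noisy or differentially private activation vectors.

## Appendix A: Theorems and Lemmas

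We first derive the theorems from six lemmas, which are stated and proved in Section A.1.

**Proof of Theorem 1.** By Lemma 2, with probability at least $5/6$, the rule in step 4 is $(\delta,V)$-equitable. Condition on a calibration for which this holds. Lemma 1 and Markov's inequality give, with probability at least $5/6$,

$$
\|\nabla f(\hat w)\|^2\le450\,\delta^2(2Lf(w_0)+\sigma^2).
$$

Since $\delta=\epsilon/40$, we have $450\delta^2\le\epsilon^2/3$. The number of rounds satisfies

$$
K_0+K_1\lesssim\big(B^8+(1+\mu/L)CB^4\big)\delta^{-4},
$$

which gives the stated bound once $A$ is large enough. ∎

**Proof of Theorem 2.** The upper bound is Theorem 1 with $\mu=0$.

*Hard populations.* Clients of type 0 have loss $w^2/2$, and clients of type 1 have loss $(w-1)^2/2$. Gradients are exact. Put $\lambda=r/\kappa$, so that $u\lambda=\Lambda^2$.

A list $v\in[0,\infty)^N$ defines a population with $N+1$ clusters. Cluster $q\le N$ contains mass $1/\kappa$ of type 1 and mass $v_q/r$ of type 0. The last cluster contains the remaining mass, all of type 0. We call $v$ *admissible* if

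$$
N+1\le C\qquad\text{and}\qquad\frac{N+1}\kappa+\frac1r\sum_qv_q\le1.
$$

The population then satisfies all the assumptions. For $v\in[0,M]^N$, a sufficient condition is

$$
(N+1)\max\{1,M\}\le m/2. \tag{8}
$$

The gradient of (1) is $w-w^*(v)$, where

$$
w^*(v)=\frac1{N+1}\sum_{q=1}^N\frac{\lambda}{\lambda+v_q}.
$$

Suppose that the integer $n\ge1$ and the number $M>0$ satisfy

$$
n\le\sqrt{uM}/8. \tag{9}
$$

Then $4n\sqrt{\lambda/M}\le\Lambda/2$. Lemma 5 provides $v,v'\in[0,M]^{9n}$ with equal power sums up to order $n$ and

$$
\sum_q\frac\lambda{\lambda+v_q}-\sum_q\frac\lambda{\lambda+v'_q}\ge n\sqrt\epsilon. \tag{10}
$$

In particular, $w^*(v)-w^*(v')\ge\sqrt\epsilon/10>2\epsilon$.

*Impossibility.* Let $r\le D/20$, and take $n=r$ and $M=1/18$. Condition (9) reads $1152r^3\le\kappa\Lambda^2$, which holds. Both lists are admissible, because $9r+1\le C/2$ and their sums are at most $r/2$. Lemma 4(ii) gives $K^*=\infty$.

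*The case $u\ge m^2$.* Suppose first that $m\ge100$. Take $n=\lfloor m/100\rfloor\ge m/200$ and $M=64n^2/u\le1$. Conditions (8) and (9) hold, and $18eM\le m^2/(eu)$. Lemmas 4(i) and 6(i) give

$$
K^*\ge\tfrac16(18eM)^{-(n+1)}\ge\tfrac16e^{\Phi/200}.
$$

If $m<100$, then $\Lambda^2\le1/\epsilon$ gives $e^{\Phi/100}\le eu\le e\kappa/(\epsilon r)$. Lemma 4(iii) then gives $K^*\ge\epsilon e^{\Phi/100}/(3e)$.

*The case $u<m^2$.* Put $x=\log(em^2/u)$, so that $\Phi=\sqrt{ux}=m\sqrt{xe^{1-x}}$. Take

$$
M=x/100,\qquad n=\lfloor\Phi/1100\rfloor,\qquad R=\lceil18e^{25M}\rceil.
$$

If $n=0$, the claimed bound is below $1$. Otherwise (9) holds, since $\sqrt{uM}/8=\Phi/80$.

Let $\tilde v$ consist of $R$ copies of $v$ and $9nR$ further entries equal to $M$. Define $\tilde v'$ from $v'$ in the same way. The further entries serve to mask the cluster counts. Both lists have length $N=18nR$, and they satisfy (8) because

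$$
2(N+1)\max\{1,M\}\le686\,ne^{26M}\le\frac{686}{1100}\,m\sqrt{ex}\,e^{-0.24x}\le m.
$$

The last step uses $exe^{-0.48x}\le1/0.48$. In particular, $R\le C$. By (10),

$$
w^*(\tilde v)-w^*(\tilde v')\ge\frac{Rn\sqrt\epsilon}{18nR+1}\ge\frac{\sqrt\epsilon}{19}>2\epsilon.
$$

Let $\Pi_v$ denote the law of a uniformly permuted vector of independent $\mathrm{Poi}(v_q)$ variables. Appending the same entries to two lists cannot increase the total variation distance between these laws. Replace the copies of $v$ by $v'$ one at a time. By Lemma 6(ii), each replacement changes the law by at most $4^{-n}e^{n/4}\le e^{-n}$. Hence $\mathrm{TV}(\Pi_{\tilde v},\Pi_{\tilde v'})\le Ce^{-n}$, and Lemma 4(i) gives

$$
K^*\ge\frac{e^n}{6C}\ge\frac{e^{\Phi/1100}}{6eC}.\qquad∎
$$

**Proof of Theorem 3.** *Lower bounds.* For $N\ge2$, fix a monic polynomial $P$ of degree $N$ with distinct roots in $(0,1)$. Fix $c\ne0$ so small that $P+c$ also has $N$ roots there. By Newton's identities, the two lists of roots $x,x'$ have equal power sums up to order $N-1$. However,

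$$
\sum_q\frac1{1+x_q}=-\frac{P'(-1)}{P(-1)}\ne-\frac{P'(-1)}{P(-1)+c}=\sum_q\frac1{1+x'_q}.
$$

Choose $\epsilon_C\le1/2000$ so that this gap exceeds $2C\epsilon_C$ for each $2\le N\le C$.

Let $r<C$ and take $N=C$. Give cluster $q$ mass $1/Y$ of type 1 and mass $x_q/Y$ of type 0, where $Y=C+\sum_qx_q\le\kappa$. Do the same with $x'$, which has the same $Y$. The probability of any partition with types is $Y^{-r}$ times a symmetric polynomial of degree at most $r\le C-1$ in the roots. The two populations are therefore indistinguishable, while their minimizers differ by more than $2\epsilon$. So $K^*=\infty$.

Let $C\le r\le\kappa$. For $C=2$, use Lemma 4(iii). For $C\ge3$, take $N=C-1$, $v=\lambda x$ and $v'=\lambda x'$, where $\lambda=r/\kappa$. These lists are admissible because $\kappa\ge2C$. Lemmas 4(i) and 6(i), with $n=C-2$ and $M=\lambda$, give $K^*\ge\frac16(\kappa/(2er))^{C-1}$.

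*Upper bound.* Assign to each cluster its own block of $\lfloor r/C\rfloor\ge r/(2C)$ positions in the cohort. The largest cluster appears in its block with probability at least $1/C$. Every other cluster does so with probability at least $1-e^{-r/(2C\kappa)}\ge r/(4C\kappa)$. Thus a cohort is complete, meaning that it contains all clusters, with probability at least

$$
\pi_0=\frac1C\Big(\frac r{4C\kappa}\Big)^{C-1}.
$$

The largest number of clusters seen in any of $\lceil3/\pi_0\rceil$ rounds equals $C_0$, except with probability $e^{-3}<1/12$. From then on, use only complete cohorts, with $W_q=1/C_0$. Completeness depends only on cluster labels, so Lemma 1 applies with $V=1$ and $\mu=0$. It requires $K_1=O(C\epsilon^{-4})$ complete cohorts, and the output then fails with probability at most $1/6$. By Markov's inequality, these cohorts arrive within $12K_1/\pi_0$ rounds except with probability $1/12$. The total failure probability is at most $1/3$. ∎

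### A.1 Lemmas and Proofs

**Lemma 1.** *Let $\delta\le1/10$ and $V\ge1$. Run a $(\delta,V)$-equitable rule with $\eta$ and $K_1$ as in (7). Under Assumptions 1–4,*

$$
\frac1{K_1}\sum_{k<K_1}\mathbb E\|\nabla f(w_k)\|^2\le75\,\delta^2(2Lf(w_0)+\sigma^2).
$$

*The cohort's cluster labels may have any fixed joint law, provided that rounds are independent and that, given the labels, the clients are independent draws from their clusters.*

*Proof.* Put $\alpha=\eta E$, so that $\alpha(L+\mu)\le\delta^2/4$. Condition on $w_k=w$, and write $\|\cdot\|_{L^2}$ for the root mean square norm.

For a fixed client, let $\psi_i^2=\|\nabla f_i(w)\|^2+\sigma^2$ and $a=\max_{j\le E}\|w^i_{k,j}-w\|_{L^2}$. Each of its stochastic gradients has $L^2$ norm at most $\psi_i+La$. By (2), $a\le\alpha(\psi_i+(L+\mu)a)$, and so $a\le2\alpha\psi_i$. The direction $g_i=(w-w^i_{k,E})/\alpha$ therefore satisfies

$$
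\|g_i\|_{L^2}\le2\psi_i,\qquad\|\mathbb Eg_i-\nabla f_i(w)\|\le(L+\mu)a\le\delta\psi_i.
$$

Within cluster $q$, the mean of $\psi_i^2$ is at most $\Psi_q=2LF_q(w)+\sigma^2$. The average of the $\Psi_q$ is $\Psi(w)=2Lf(w)+\sigma^2$.

Write (4) as $w_{k+1}=w-\alpha G$. Conditioning on the labels and the server's coins gives

$$
\mathbb EG=\sum_q(\mathbb EW_q)\,\mathbb E[g_i\mid i\in\gamma_q].
$$

By the Cauchy–Schwarz inequality,

$$
\|\mathbb EG-\nabla f(w)\|\le\frac1{C_0}\sum_q\big(2|C_0\mathbb EW_q-1|+\delta\big)\sqrt{\Psi_q}\le5\delta\sqrt{\Psi(w)}.
$$

The same conditioning and Minkowski's inequality give $\mathbb E\|G\|^2\le4V^2\max_q\Psi_q\le4CV^2\Psi(w)$. By smoothness of $f$,

$$
\begin{aligned}
\mathbb Ef(w_{k+1})&\le f(w)-\frac\alpha2\|\nabla f(w)\|^2+\frac\alpha2\|\mathbb EG-\nabla f(w)\|^2+\frac{L\alpha^2}2\mathbb E\|G\|^2\\
&\le f(w)-\frac\alpha2\|\nabla f(w)\|^2+13\alpha\delta^2\Psi(w).
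\end{aligned}
$$

With $\zeta=26L\alpha\delta^2\le10^{-3}$, this becomes

$$
\mathbb E\Psi(w_{k+1})\le(1+\zeta)\,\mathbb E\Psi(w_k)-L\alpha\,\mathbb E\|\nabla f(w_k)\|^2 .
$$

Unrolling the recursion and using $\Psi\ge0$,

$$
L\alpha\sum_{k<K_1}\mathbb E\|\nabla f(w_k)\|^2\le(1+\zeta)^{K_1}\Psi(w_0)\le e^{1+\zeta}\Psi(w_0).
$$

Finally, $L\alpha K_1\ge1/(26\delta^2)$ and $26e^{1.001}<75$. ∎

**Lemma 2.** *If $r\ge AD$, then with probability at least $5/6$ the rule in step 4 of Algorithm 1 is $(\delta,B^2)$-equitable.*

*Proof.* Let $\bar\xi_q=\mathbb E\xi_q$, $b=\sum_q\bar\xi_q$ and $\Gamma=\sum_q\bar\xi_q\bar\xi_q^\top$. Then

$$
\mathcal R(\theta):=\theta^\top\Gamma\theta-2b^\top\theta=\sum_q(\langle\theta,\bar\xi_q\rangle-1)^2-C_0.
$$

By Lemma 3, the minimum of $\mathcal R$ over $\|\theta\|\le B$ lies in $[-C_0,-C_0+C_0\delta^2]$.

The two subsamples of a round are independent, so the averages in step 2 are unbiased for $b$ and $\Gamma$. By Lemma 3, their summands have Euclidean norm at most $B$ and Frobenius norm at most $B^2$, respectively. The projection does not increase the distance to $\Gamma$. Hence

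$$
\mathbb E\sup_{\|\theta\|\le B}|\hat{\mathcal R}(\theta)-\mathcal R(\theta)|\le\frac{3B^4}{\sqrt{K_0}}\le\frac{\delta^2}6.
$$

With probability at least $5/6$, the supremum is at most $\delta^2$. On this event,

$$
\frac1{C_0}\sum_q(\langle\hat\theta,\bar\xi_q\rangle-1)^2\le3\delta^2,\qquad|\hat C-C_0|\le2C_0\delta^2.
$$

Given the calibration, $C_0\mathbb EW_q=(C_0/\hat C)\langle\hat\theta,\bar\xi_q\rangle$. The root mean square over $q$ of $C_0\mathbb EW_q-1$ is thus at most $(\sqrt3\,\delta+2\delta^2)/(1-2\delta^2)\le2\delta$. Also, $\sum_q|W_q|\le\|\hat\theta\|\sum_q\|\xi_q\|\le B^2$. ∎

**Lemma 3.** *There are absolute constants $A_0$ and $A$ such that the following holds under Assumption 4 whenever $r\ge AD$. The features always satisfy $\sum_q\|\xi_q\|\le B$. Moreover, some $\theta^*$ with $\|\theta^*\|\le B$ satisfies $|\langle\theta^*,\mathbb E\xi_q\rangle-1|\le\delta$ for every $q$.*

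*Proof.* We take $A\ge2$, so that $s\ge r/3$. The constants hidden in $\lesssim$ below do not depend on $A$.

*Step 1: Size of the features.* Differentiating the series for $\cosh$ gives

$$
h^{(n)}(0)\cosh\sqrt{d\lambda_0}=(-d)^n\sum_{i\ge0}\frac{(n+i)!}{i!\,(2n+2i)!}(d\lambda_0)^i.
$$

The ratio $(2n+2i)!/(2i)!$ is a product of $2n$ consecutive integers. The first $n$ have product at least $n!$, and the last $n$ have product at least $(n+i)!/i!$. The fraction in the sum is therefore at most $1/(n!\,(2i)!)$, which gives $|h^{(n)}(0)|\le d^n/n!\le e^d$. Thus $|X_q|\le\beta\,\mathbf 1\{N_q>0\}$.

If $U$ clusters are present in the subsample, it follows that

$$
\sum_q\|\xi_q\|_1\le\beta U(1+\beta)^{U-1}\le e^{2\beta U}. \tag{11}
$$

In the algorithm $U\le m$ and $\beta m\le J/4$, so this sum is at most $e^{J/2}$.

*Step 2: Truncation.* Let $X_q^\circ$, $\xi_q^\circ$ and $U^\circ$ refer to an ideal subsample, which contains $N$ independent clients even when $N>s$. Its counts are independent $\mathrm{Poi}(\lambda_q)$ variables, with $\lambda_q=\rho p_q\ge\lambda_0$.

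The variable $U^\circ$ is a sum of independent indicators with mean at most $\min\{C,\rho\}\le m$. Since $4\beta\le1$,

$$
\mathbb Ee^{4\beta U^\circ}\le\exp\big((e^{4\beta}-1)m\big)\le e^{8\beta m}\le e^{2J}.
$$

Also, $\mathbb P(N>s)\le(e\rho/s)^s=e^{-\nu s}$ and $\xi_q=\xi_q^\circ\mathbf 1\{N\le s\}$. By (11) and the Cauchy–Schwarz inequality,

$$
\|\mathbb E\xi_q-\mathbb E\xi_q^\circ\|_1\le e^{J-\nu s/2}. \tag{12}
$$

*Step 3: Realizing a polynomial.* By Taylor's formula, $\mathbb EX_q^\circ=\tau y_q$, where $y_q=1-e^{-\lambda_q}h(\lambda_q)$. Let

$$
Z(t)=\prod_q(1+t\tau y_q),\qquad \frac1{Z(t)}=\sum_{i\ge0}c_it^i .
$$

We have $|\tau y_q|\le1/4$ and $\sum_q|\tau y_q|\le\beta m\le J/4$. Therefore

$$
\sum_i|c_i|\le\prod_q(1-|\tau y_q|)^{-1}\le e^{J/2}.
$$

By independence, the ideal version of the polynomial in (6) has expectation $Z(t)\,t\tau y_q/(1+t\tau y_q)$. Dividing by $Z(t)$ and comparing coefficients gives

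$$
\sum_{\ell=1}^jc_{j-\ell}\,\mathbb E\xi^\circ_{q,\ell}=-(-\tau y_q)^j,\qquad1\le j\le J.
$$

Let $H(y)=1+\sum_{j=1}^JH_jy^j$, and write $\|H\|_1=1+\sum_j|H_j|$. Define

$$
\theta^*_\ell=\sum_{j=\ell}^JH_j(-\tau)^{-j}c_{j-\ell}.
$$

Then $\langle\theta^*,\mathbb E\xi_q^\circ\rangle=1-H(y_q)$ for every $q$, and $\|\theta^*\|_1\le e^{J/2}\tau^{-J}\|H\|_1$. Put

$$
\Upsilon=J\big(4+d+\log(1+m/J)\big)+\log\|H\|_1+\Lambda'.
$$

Since $\tau^{-1}=8e^d(1+m/J)$, we have $\|\theta^*\|_1\le e^{\Upsilon-J-\Lambda'}$. By (12),

$$
|\langle\theta^*,\mathbb E\xi_q\rangle-1|\le|H(y_q)|+\tfrac\delta4\,e^{\Upsilon-\nu s/2}.
$$

It therefore suffices to find $H$ such that

$$
\max_q|H(y_q)|\le\delta/2,\qquad\Upsilon\lesssim\Phi+\log(C/\epsilon),\qquad\Upsilon\le\nu s/2. \tag{13}
$$

The constant in the second inequality serves as $A_0$. Both polynomials used below have only positive roots, so $\|H\|_1=H(-1)$.

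*Step 4: The case $u<m^2$.* Put $\omega=\cosh\sqrt{d\lambda_0}$ and

$$
H(y)=\frac{T_J(\omega(1-y))}{T_J(\omega)}.
$$

We have $\omega(1-y_q)=e^{-\lambda_q}\cos\sqrt{d(\lambda_q-\lambda_0)}\in[-1,1]$ and $T_J(\omega)\ge\cosh\Lambda'\ge2/\delta$. This gives the first inequality in (13). Moreover, $\|H\|_1=T_J(2\omega)/T_J(\omega)\le4^J$.

Here $r/(3e^2\kappa)\le\lambda_0\le r/\kappa$ and $d\ge1$, so

$$
\sqrt{\max\{u,1\}/d}\ \le\ J\ \lesssim\ 1+\sqrt{u/d}.
$$

The left inequality gives $m/J\le\sqrt{de^d}$, and hence $\log(1+m/J)\lesssim d$. Therefore

$$
\Upsilon\lesssim Jd+\Lambda\lesssim d+\Phi+\Lambda.
$$

As $d\le1+2\log m$, the second inequality in (13) follows.

For the third, we first show that $\sqrt u\le D\le r/A$. If $D=C$, this follows from $u<m^2$. Otherwise $u=D^3/r\le D^2$. The function $x\log(e/x)$ increases on $(0,1]$, and $\sqrt u<m\le\kappa$. Hence

$$
\Phi\le\sqrt{u\log(er^2/u)}\le\frac{r\sqrt{\log(eA^2)}}A,\qquad\Lambda^2=\frac{ur}\kappa\le r\sqrt u\le\frac{r^2}A.
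$$

Also $d\le1+2\log r$ and $r\ge A$. So $\Upsilon\le r/6\le s/2$ for a sufficiently large absolute constant $A$.

*Step 5: The case $u\ge m^2$.* If $D<C$, then $D<m$ and $u=D^3/r<m^2$, a contradiction. So $r\ge AC$ and $m=C$.

Now $d=0$, and $y_q=1-e^{-\lambda_q}\ge y_0:=1-e^{-\lambda_0}$. Put $\Delta=y_0/\sinh^2(\Lambda'/(2C))$, so that $1+2y_0/\Delta=\cosh(\Lambda'/C)$. Define

$$
H(y)=\frac{T_C\big(1+2(y_0-y)/\Delta\big)}{\cosh\Lambda'}\prod_{q:\,y_q>y_0+\Delta}\Big(1-\frac y{y_q}\Big).
$$

Then $H(0)=1$ and $\deg H\le2C=J$. The polynomial vanishes at each $y_q>y_0+\Delta$. On $[y_0,y_0+\Delta]$, its modulus is at most $1/\cosh\Lambda'\le\delta/2$. Furthermore,

$$
\|H\|_1=H(-1)\le(2+4/\Delta)^C(1+1/\Delta)^C.
$$

Using $\sinh x\le xe^x$, $\Lambda'\le2\Lambda$ and $1/y_0\le1+1/\lambda_0$, we obtain

$$
\frac1\Delta\le e^{2\Lambda/C}\Big(\frac{\Lambda^2}{C^2}+3e^{1+\nu}\frac u{C^2}\Big).
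$$

Since $\nu=1+\log(u/C^2)+\Lambda/C$ is a sum of non-negative terms, $\log(1+1/\Delta)\lesssim\nu$. Thus $\Upsilon\lesssim C\nu=\Phi+\Lambda$. Finally, $\nu s/2\ge AC\nu/6\ge\Upsilon$ when $A$ is large enough. This proves (13). ∎

**Lemma 4.** *Let $v,v'$ be admissible lists with the same length and the same sum, and suppose that $|w^*(v)-w^*(v')|>2\epsilon$.*

*(i) We have $K^*\ge1/(6\,\mathrm{TV}(\Pi_v,\Pi_{v'}))$.*

*(ii) If $v$ and $v'$ have equal power sums up to order $r$, then $K^*=\infty$.*

*(iii) Independently of these lists, $K^*\ge\kappa/(3r)$.*

*Proof.* Call the partition of a cohort, together with the types of its members, its *view*. Any $K$-round algorithm can be simulated from $K$ independent views. Let $\mathrm{TV}_n$ be the distance between the laws of a view of size $n$ under the two populations. The sets of successful outputs for the two populations are disjoint, so success on both requires

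$$
K\cdot\mathrm{TV}_r\ge1/3. \tag{14}
$$

For (i), consider a cohort of size $\mathrm{Poi}(r)$. The numbers of clients of each cluster and type are then independent Poisson variables. Its view can be generated from a sample of $\Pi_v$ in three steps: attach an independent $\mathrm{Poi}(\lambda)$ number of type 1 clients to each coordinate, add the last cluster, and order all clients at random. This procedure is the same for $v'$, because the sums agree. Consequently,

$$
\mathrm{TV}(\Pi_v,\Pi_{v'})\ge\sum_n\mathbb P(\mathrm{Poi}(r)=n)\,\mathrm{TV}_n\ge\tfrac12\mathrm{TV}_r.
$$

The last step uses that $\mathrm{TV}_n$ is non-decreasing in $n$ and that the integer $r$ is a median of $\mathrm{Poi}(r)$. Now apply (14).

For (ii), the probability of a given view is a sum, over injective assignments of its blocks to clusters, of products of $r$ masses. It is a symmetric polynomial in $v$ of degree at most $r$. Hence $\mathrm{TV}_r=0$.

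For (iii), take one cluster of mass $1-1/\kappa$ and type 0, and one of mass $1/\kappa$ that is either entirely of type 0 or entirely of type 1. The two minimizers differ by $1/2$, and $\mathrm{TV}_r\le r/\kappa$. Apply (14). ∎

**Lemma 5.** *Let $n\ge1$, $\lambda>0$, $M>0$ and $g(t)=\lambda/(\lambda+t)$. There are $v,v'\in[0,M]^{9n}$ with equal power sums up to order $n$ such that*

$$
\sum_qg(v_q)-\sum_qg(v'_q)\ge n\,e^{-4n\sqrt{\lambda/M}}.
$$

*Proof.* Rescale so that $M=1$ and $g(t)=a/(a+t)$, where $a$ is the original ratio $\lambda/M$.

We use Chebyshev's formula [22, §2.11.1]: for $c>1$, the error of best uniform approximation of $1/(c-x)$ on $[-1,1]$ by polynomials of degree at most $n$ is $(c-\sqrt{c^2-1})^n/(c^2-1)$. Take $c=1+2a$ and $x=1-2t$. The corresponding error $\mathcal E$ for $g$ on $[0,1]$ satisfies

$$
2\mathcal E=\frac{(\sqrt{1+a}+\sqrt a)^{-2n}}{1+a}\ge e^{-2(n+1)\sqrt a}\ge e^{-4n\sqrt a},
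$$

because $\sqrt{1+a}+\sqrt a\le e^{\sqrt a}$.

By the Hahn–Banach and Riesz theorems, some signed measure of norm $1$ annihilates all polynomials of degree at most $n$ and integrates $g$ to $\mathcal E$. Doubling its positive and negative parts gives probability measures $\varpi,\varpi'$ on $[0,1]$ with equal moments up to order $n$ and $\int g\,d\varpi-\int g\,d\varpi'=2\mathcal E$.

It remains to make the multiplicities integers without changing these integrals. Let $G(t)=n\varpi((t,1])$. For every continuously differentiable $\psi$,

$$
n\int\psi\,d\varpi=n\psi(0)+\int_0^1\psi'\lfloor G\rfloor\,dt+\int_0^1\psi'\phi_0\,dt,\qquad\phi_0=G-\lfloor G\rfloor.
$$

Almost everywhere, $\lfloor G\rfloor$ is the sum of the indicators of $n$ intervals $[0,x_j)$. The first two terms on the right therefore equal $\sum_{j=1}^n\psi(x_j)$.

Consider the set of vectors

$$
\Big(\int\phi g',\ \int\phi,\ \int\phi t,\ \dots,\ \int\phi t^n\Big)
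$$

as $\phi$ ranges over measurable functions from $[0,1]$ to $[0,1]$. This set is convex, and it is compact by weak-* compactness. Start from the vector of $\phi_0$ and increase the last coordinate as far as possible. We reach a boundary point, attained by some $\phi^*$.

A supporting hyperplane at this point gives a nontrivial linear combination $\chi$ of $g',1,t,\dots,t^n$ such that $\phi^*$ maximizes $\int\phi\chi$. The function $(a+t)^2\chi(t)$ is a nonzero polynomial of degree at most $n+2$. Hence $\phi^*=\mathbf 1\{\chi>0\}$ almost everywhere, which is the indicator of a union of at most $n+3$ disjoint intervals. Add degenerate intervals so that there are exactly $n+3$.

For $\psi\in\{g,t,\dots,t^n\}$ we have $\int\psi'\phi_0=\int\psi'\phi^*$. Thus

$$
n\int\psi\,d\varpi=\sum_{x\in I_+}\psi(x)-\sum_{x\in I_-}\psi(x),
$$

where the multiset $I_+$ consists of the $x_j$ and the right endpoints, and $I_-$ consists of the left endpoints. Construct $I'_\pm$ from $\varpi'$ in the same way.

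The multiset unions $v=I_+\cup I'_-$ and $v'=I'_+\cup I_-$ each have $3n+6\le9n$ entries. For each of these $\psi$,

$$
\sum_q\psi(v_q)-\sum_q\psi(v'_q)=n\int\psi\,d(\varpi-\varpi').
$$

Padding both lists with zeros completes the proof. ∎

**Lemma 6.** *Let $v,v'\in[0,M]^N$ have equal power sums up to order $n$.*

*(i) We have $\mathrm{TV}(\Pi_v,\Pi_{v'})\le(2eNM/(n+1))^{n+1}$.*

*(ii) If $Q\ge18Ne^{25M}$ entries equal to $M$ are appended to both lists, the distance between the resulting laws is at most $4^{-n}e^{N/36}$.*

*Proof.* Take $Q=0$ in part (i). For complex $c$, let $\mathrm{Poi}(c)$ be the complex measure with masses $e^{-c}c^j/j!$. Let $P_z$ be the symmetrization of

$$
\mathrm{Poi}(zv_1)\otimes\dots\otimes\mathrm{Poi}(zv_N)\otimes\mathrm{Poi}(M)^{\otimes Q},
$$

and define $P'_z$ from $v'$ in the same way. These are entire functions of $z$ with values in $\ell^1$.

At each point of the sample space, the coefficient of $z^j$ in $P_z$ is a symmetric polynomial of degree at most $j$ in $v$. So $P_z-P'_z$ vanishes to order at least $n+1$ at $z=0$. The maximum principle, applied to $(P_z-P'_z)/z^{n+1}$, gives for every $\varrho\ge1$

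$$
\mathrm{TV}(P_1,P'_1)\le\varrho^{-(n+1)}\max_{|z|=\varrho}\max\{\|P_z\|_1,\|P'_z\|_1\}. \tag{15}
$$

For (i), we have $\|\mathrm{Poi}(c)\|_1\le e^{2|c|}$, so both norms in (15) are at most $e^{2\varrho NM}$. Take $\varrho=(n+1)/(2NM)$. If this value is below $1$, the claimed bound is trivial.

For (ii), take $\varrho=4$ and $\pi=\mathrm{Poi}(M)$. For $|z|=4$, the density $\ell_i$ of $\mathrm{Poi}(zv_i)$ with respect to $\pi$ satisfies

$$
\mathbb E_\pi\ell_i=1,\qquad\mathbb E_\pi|\ell_i|^2=e^{|zv_i-M|^2/M}\le e^{25M}.
$$

The density of $P_z$ with respect to $\pi^{\otimes(N+Q)}$ is

$$
\mathcal L(x)=\mathbb E_\iota\prod_{i=1}^N\ell_i(x_{\iota(i)}),
$$

where $\iota$ is a uniformly random injection of $\{1,\dots,N\}$ into $\{1,\dots,N+Q\}$.

Expand $\mathbb E|\mathcal L|^2$ using two independent injections. A coordinate that lies in only one image contributes a factor $1$. A coordinate that lies in both contributes a factor of modulus at most $e^{25M}$, by the Cauchy–Schwarz inequality. The number $O$ of shared coordinates satisfies $\mathbb E\binom Oj\le\binom Nj(N/Q)^j$. Therefore

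$$
\|P_z\|_1^2\le\mathbb E|\mathcal L|^2\le\sum_j(e^{25M}-1)^j\,\mathbb E\binom Oj\le\Big(1+\frac{Ne^{25M}}Q\Big)^N\le e^{N/18}.
$$

The same bound holds for $P'_z$, and (15) gives the claim. ∎
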